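\documentstyle[12pt]{article}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\proof}{\medskip\noindent{\bf Proof.} }
\newcommand{\idea}{\medskip\noindent{Basic idea behind proof:} }
\newcommand{\qed}{\hfill\rule{2mm}{2mm}\medskip}
\newcommand{\one}{{\bf 1}}

\begin{document}

\title{Iterated Rational Competitive Analysis:\\ A Dichotomy and a Hierarchy of Regret Rates for Two-Agent Repeated Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rational competitive analysis measures an agent's regret against an opponent who avoids dominated strategies. We study it in $T$-fold repetitions of finite two-agent games, when weakly dominated strategies are eliminated iteratively and the agent may randomize. We first prove a dichotomy. Either a folk theorem holds, and both agents have the same linear regret as against an arbitrary opponent, up to $O(\log T)$; or, at every horizon, one of them has regret below a fixed constant. For common-interest games with identical payoffs (or with generic payoffs, if only pure strategies may dominate), the second case gives both agents regret $O(T^{1-2^{-k}})$ for some $k$. We then show that each of these rates occurs. For every $k\ge1$ there is an open set of games in which one agent has bounded regret and the other has regret $\Theta(T^{1-2^{-k}})$. Moreover, every common-interest game can be moved to the second case by giving one agent finitely many strictly dominated actions, which do not depend on $T$.
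\end{abstract}

\section{Introduction}

Competitive analysis evaluates a strategy by comparing it with the best strategy in hindsight. In a repeated game this is a severe test, because the opponent reacts to what the agent does. Consider two agents who must choose, on each of $T$ days, between two protocols. Agreeing on the good protocol costs nothing, agreeing on the poor one costs each agent 1, and disagreeing costs each a little more than 2. An arbitrary opponent may cooperate only with an agent who opens with a secret sequence of moves. Regret is therefore linear in $T$, although the agents' interests coincide.

Tennenholtz \cite{Ten} proposed to measure regret only against undominated strategies. He also asked for folk theorems, which would derive the resulting analysis of a repeated game from that of its stage game. His theorems concern one round of elimination, and state that under certain assumptions on the payoffs rationality matters only in the last iteration. But an opponent who is rational may also know that the agent is rational, and so on. What can be guaranteed if the elimination is carried to its end?

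In the example, the regret remains linear. Now give agent 1 a suitable finite list of additional actions, each worse for both agents than every outcome above. We will see that his regret becomes bounded, and that the regret of agent 2 becomes $\Theta(T^{3/4})$. If disagreement costs a little more than 3, a similar list gives $\Theta(T^{7/8})$. These are instances of the following results. They concern two agents who observe each other's actions, and, unless stated otherwise, they hold for domination by pure strategies and for domination by mixed strategies.

\begin{enumerate}
\item In every game, either iterated rationality reduces each agent's linear regret by only $O(\log T)$, or at every horizon some agent has bounded regret (Theorem \ref{dich}).
\item In common-interest games, the second case gives both agents regret $O(T^{1-2^{-k}})$ for some $k$ (Theorem \ref{gap}). Here we assume identical payoffs, or generic payoffs and pure domination.
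\item Adding strictly dominated actions to any common-interest game can give one agent bounded regret and the other sublinear regret (Theorem \ref{rich}).
\item Every exponent $1-2^{-k}$ is attained on an open set of games (Theorem \ref{rates}).
\end{enumerate}

In particular, the growth of the regret is not determined by the undominated part of the stage game.

Regret against reactive opponents is usually controlled by restricting their memory or the benchmark \cite{ADT,LOYZ}. Loftin and Oliehoek \cite{LO} prove impossibility results for learning to cooperate, and leave guarantees against hierarchically rational partners for future work. We restrict neither memory nor the benchmark. Unlike Halpern and Pass \cite{HP}, we iterate dominance and not regret minimization.

The idea that a wasteful action signals future play is due to van Damme \cite{vD} and to Ben-Porath and Dekel \cite{BD}. In \cite{BD} money is burned before a one-shot game. Here the waste is an ordinary action, chosen simultaneously with the opponent's, and its size is fixed while the horizon grows. Osborne \cite{Osb} showed that in repeated coordination games, among the pure paths made of one-shot equilibria, only nearly efficient ones are stable. For our enriched games, Corollary \ref{eq} gives near efficiency of all equilibria in surviving strategies, pure or mixed, in contrast with the folk theorem of Benoit and Krishna \cite{BK}. The secret key used below is a standard device. Doubly exponential scales like ours appear in concurrent reachability games \cite{HKM} and in learning with few switches \cite{CDS}.

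In Section 2 we describe the games. Section 3 treats arbitrary opponents, and Section 4 defines iterated rational competitive analysis. In Section 5 we prove the dichotomy. Section 6 is devoted to common-interest games.

\section{Repeated games and common interests}

\begin{definition}
A {\em game} $G$ consists of finite action sets $A_1,A_2$, each with at least two elements, and utility functions $u_1,u_2$ on the {\em outcomes} $A_1\times A_2$. The {\em loss} of agent $i$ at an outcome $z$ is $\ell_i(z)=\max u_i-u_i(z)$. In the {\em repeated game} $(G,T)$, the game is played for $T$ rounds. A strategy chooses an action in each round as a function of the other agent's past actions. The total loss of $i$ is denoted by $L_i$.
\end{definition}

When we take the perspective of agent $i$, the other agent is $j$, and $i$'s action or strategy is written first. Asymptotic constants may depend on $G$.

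A strategy of $(G,T+1)$ is written $(a;(s_b))$, where $a$ is its first action and $s_b$ is its continuation after the opponent's action $b$. A {\em history} is a sequence of outcomes. A strategy $s$ {\em allows} a history $h$ if it makes its owner's moves along $h$. In that case $s|h$ is its continuation after $h$, and $s[h\leftarrow\sigma]$ is obtained by replacing this continuation with $\sigma$. For a set $Y$ of strategies, $Y|h$ is the set of continuations of those members that allow $h$.

\begin{definition}
$G$ has {\em common interests} if one outcome $(a^*,b^*)$ is the unique best outcome of both agents. Every other outcome is a {\em failure}. We scale utilities so that each failure costs each agent at least 1. A strategy is {\em trusting} if it plays its starred action as long as the opponent has played only his starred action.
\end{definition}

Two strategies produce loss 0 if both are trusting, and loss at least 1 otherwise.

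\section{Competitive analysis}

\begin{definition}
The {\em competitive regret} of agent $i$ against a set $Y$ of strategies of $j$ is
\[
\min_p\ \max_{t\in Y}\ \Big(L_i(p,t)-\min_sL_i(s,t)\Big),
\]
where $p$ ranges over all mixed strategies and $s$ over all strategies.
\end{definition}

Let $v_i$ be the least expected loss that $i$ can guarantee in $G$ by a mixed action. By the minimax theorem, $j$ has a {\em minimax action}: a mixed action against which every action of $i$ loses at least $v_i$.

\begin{claim}\label{arb}
Against all strategies of $j$, the competitive regret of $i$ lies between $v_iT-O(\log T)$ and $v_iT$.
\end{claim}

\proof
For the upper bound, repeat the guaranteeing action. For the lower bound, let $j$ draw a secret key of $\lceil\log_2T\rceil$ actions of $i$. If $i$ opens with the key, $j$ then plays his part of $i$'s best outcome forever. Otherwise he repeats his minimax action. A best reply loses $O(\log T)$, while a fixed strategy finds the key with probability at most $1/T$.
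\qed

\section{Iterated rational competitive analysis}

We treat two models together. A {\em plan} is a pure strategy in the {\em pure model}, which is the notion of dominance in \cite{Ten}. It is a mixed strategy in the {\em mixed model}, which gives iterated admissibility.

\begin{definition}
A plan $\rho$ {\em dominates} $s$ on a set $Y$ if $L_i(\rho,t)\le L_i(s,t)$ for all $t\in Y$, with at least one strict inequality. Let $S_i^0(T)$ be the set of all strategies of $i$ in $(G,T)$. Let $S_i^{q+1}(T)$ consist of the members of $S_i^q(T)$ that no plan dominates on $S_j^q(T)$. The limit $S_i(T)$ is the set of {\em surviving} strategies.
\end{definition}

We omit $T$ when it is fixed.

\begin{definition}
The {\em rational regret} $R_i(T)$ is the competitive regret of $i$ against $S_j(T)$. Let $\beta_i(T)$ be the least value of $L_i(s,t)$ over all $s$ and all $t\in S_j(T)$. The {\em threat} of a nonempty set $Y\subseteq S_j(T)$ is
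\[
\theta_i(Y)=\min_{{\rm plans}\ \rho}\ \max_{t\in Y}L_i(\rho,t)-\beta_i(T).
\]
The {\em stake} of agent $i$ is $\Delta_i(T)=\theta_i(S_j(T))$.
\end{definition}

Clearly $R_i(T)\le\Delta_i(T)$. We will use three elementary facts.

\begin{claim}\label{basic}
\begin{enumerate}
\item[(a)] For every plan there is a plan supported on $S_i^{q+1}$ that is at least as good against each member of $S_j^q$.
\item[(b)] If $s\in S_i^{q+1}$ allows $h$, then $s|h$ is undominated on $S_j^q|h$.
\item[(c)] Given sets $Y_0\supseteq\cdots\supseteq Y_q$ of strategies of $j$, some strategy is undominated on each of them. It can be chosen to be a best reply to any given $\tau\in Y_q$.
\end{enumerate}
\end{claim}

\proof
(a) Use induction on $q$. Among the plans on $S_i^q$ that are at least as good, take one with the least sum of losses against $S_j^q$. If it used a dominated strategy, substituting a dominator on $S_i^q$ would lower this sum.
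(b) Otherwise, substitute the dominating continuation in $s$.
(c) Minimize lexicographically the loss against $\tau$, the sum of losses against $Y_q$, the sum against $Y_{q-1}$, and so on.
\qed

By (a), it does not matter whether dominators are required to have survived, and $S_i$ contains a best reply to each member of $S_j$.

\section{Repeated games: a folk theorem and its alternative}

\begin{theorem}\label{dich}
For every game $G$, in either model, exactly one of the following holds.
\begin{enumerate}
\item[(F)] For both agents, $v_i>0$ and $v_iT-O(\log T)\le R_i(T)\le v_iT$. Moreover, there is an $N$ such that, for all $T\ge N$, every history of $T-N$ rounds is allowed by surviving strategies of both agents.
\item[(B)] There is a $K$ such that $\min(\Delta_1(T),\Delta_2(T))\le K$ for all $T$.
\end{enumerate}
\end{theorem}

In particular, in a symmetric game the rational regret is either bounded or within $O(\log T)$ of the regret against an arbitrary opponent.

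\idea Suppose that both stakes are large at one horizon. In an earlier round, any action can then be justified by a reward expected after one particular action of the opponent. After his other actions the agent is free to punish. If the rewarded actions form a secret key, the punishment is rarely escaped, and so the stakes keep growing.

\medskip
In this section we scale losses to $[0,1]$. Call $\sigma\in S_i(T)$ {\em $n$-hopeful}, with {\em witness} $\mu$, if $\mu$ is a distribution on $S_j(T)$, $L_i(\sigma,\mu)\le\beta_i(T)+n$, and, in the mixed model, $\sigma$ is a best reply to $\mu$. A strategy $(a;(s_b))$ is {\em built on} $\sigma$ if every $s_b$ is in $S_i(T)$ and at least one equals $\sigma$. We call $\sigma$ an {\em $n$-anchor} if every strategy built on it belongs to $S_i(T+1)$ and is $(n+1)$-hopeful.

\begin{claim}\label{step}
Let $Z_i\subseteq S_i(T)$ be nonempty, $i=1,2$. Suppose that for each $\sigma\in Z_i$ there are $n,\mu$ and $Y\subseteq S_j(T)$ such that $\sigma$ is $n$-hopeful with witness $\mu$, $\theta_i(Y)>n+1$, and $Z_j$ contains either $Y$ or the support of $\mu$. Then each such $\sigma$ is an $n$-anchor. Also, $S_i(T+1)|z=S_i(T)$ for every outcome $z$, and $\beta_i(T+1)=\beta_i(T)$.
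\end{claim}

\proof
We prove two statements for both agents, by induction on $q$.
\begin{enumerate}
\item[(P)] If $(a;(s_b))\in S_i^q(T+1)$, then every $s_b$ is in $S_i^q(T)$.
\item[(Q)] If every $s_b$ is in $S_i^q(T)$, and one is in $Z_i$, then $(a;(s_b))\in S_i^q(T+1)$.
\end{enumerate}
Both are trivial for $q=0$. Since each agent has at least two actions, they imply $S_j^q(T+1)|z=S_j^q(T)$ for all $z$. Thus (P) for $q+1$ follows from Claim \ref{basic}(b).

For (Q), let $s=(a;(s_b))$, with all $s_b\in S_i^{q+1}(T)$ and $s_c=\sigma\in Z_i$. Then $s\in S_i^q(T+1)$. For $t$ in the support of $\mu$ and $y\in Y$, let $\langle t,y\rangle$ be the strategy of $j$ that plays $c$, and continues with $t$ after $a$ and with $y$ after every other action. It belongs to $S_j^q(T+1)$, by (Q).

Suppose that a plan $\lambda\alpha+(1-\lambda)\gamma$ is at least as good as $s$ on $S_j^q(T+1)$, where $\alpha$ starts with $a$ and $\gamma$ never does. If $\lambda<1$, choose $y\in Y$ against which the continuation of $\gamma$ after $c$ loses more than $\beta_i(T)+n+1$. Against $\langle\mu,y\rangle$, the strategy $s$ loses at most $\beta_i(T)+n+1$, and $\gamma$ loses more. In the pure model $\lambda=0$, and in the mixed model $\alpha$ loses at least as much as $s$. This is a contradiction. So $\lambda=1$. Since every $s_b$ is undominated on $S_j^q(T)$, the plan does not dominate $s$. This proves (Q).

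In the limit we obtain $S_i(T+1)|z=S_i(T)$. Taking $z$ to be a best outcome of $i$ gives $\beta_i(T+1)=\beta_i(T)$. Finally, a strategy built on $\sigma$ is $(n+1)$-hopeful with witness $\langle\mu,y\rangle$. In the pure model $y\in Y$ is arbitrary. In the mixed model we draw it from a distribution on $Y$ against which every strategy loses more than $\beta_i(T)+n+1$.
\qed

\begin{claim}\label{first}
If both stakes exceed 2 at horizon $T$, then each agent has a 1-anchor, and the last two conclusions of Claim \ref{step} hold.
\end{claim}

\proof
For $t\in S_j(T)$ we define $f(t)\in S_i(T)$. If a best reply to $t$ loses at most $\beta_i(T)+1$, let $f(t)$ be a surviving best reply, and take $n=1$, $\mu=t$, $Y=S_j(T)$. Otherwise let $f(t)$ be a surviving strategy that attains $\beta_i(T)$, and take $n=0$, $Y=\{t\}$. This defines a map $f$ on the disjoint union of $S_1(T)$ and $S_2(T)$. Let $Z_i$ consist of the strategies of $i$ that lie on its cycles. Each of them is $f(t)$ for some $t\in Z_j$, so Claim \ref{step} applies.
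\qed

\noindent{\bf Proof of Theorem \ref{dich}.}
The cases exclude each other, as $R_i\le\Delta_i$. If some $v_i$ is 0, then $i$ has an action that never loses, and (B) holds. So let $v_1,v_2>0$. Put $n_r=1+\lceil\sqrt r\,\rceil$, and define
\[
F_i(0)=K,\qquad F_i(r+1)=v_i+(1-2^{-n_r})F_i(r).
\]
Let $F_i^0$ be the solution that starts from 0. Since $F_i^0(r)\le r$ and $\sum_r r2^{-n_r}<\infty$, we have $F_i^0(r)\ge v_ir-O(1)$. Also $F_i(r)\ge F_i^0(r)+K\prod_p(1-2^{-n_p})$, and the product is positive. We can therefore fix $K>2$ such that $F_i(r+1)>2n_r+4$ for all $i$ and $r$. If (B) fails, both stakes exceed $K$ at some horizon $N$.

{\em Growth of the stakes.} We show by induction on $r$ that $\Delta_i(N+r)\ge F_i(r)$, and that for $1\le n\le n_r$ there is a nonempty set $Y_j^n(r)$ of $n$-anchors of $j$, at horizon $N+r$, with
\[
\theta_i(Y_j^n(r))\ge(1-2^{1-n})F_i(r).
\]
For $n=1$ the set is supplied by Claim \ref{first}, which also settles $r=0$. That claim shows too that $\beta_i$ does not change in the step from $r$ to $r+1$.

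For $2\le n\le n_r+1$, let $Y_j^n(r+1)$ consist of all strategies built on members of $Y_j^{n-1}(r)$. They survive and are $n$-hopeful. Moreover,
\begin{equation}\label{rec}
\theta_i(Y_j^n(r+1))\ \ge\ v_i+{\textstyle\frac12}\theta_i(Y_j^{n-1}(r))+{\textstyle\frac12}\Delta_i(N+r).
\end{equation}
In the mixed model, let $j$ play his minimax action and, independently, choose one of two fixed actions of $i$ at random as a key. After the key he continues with a minimax distribution on $Y_j^{n-1}(r)$, and otherwise with one on $S_j(N+r)$. Any action is the key with probability at most $1/2$, which gives (\ref{rec}). In the pure model, $j$ answers the plan's first action so that it loses at least $v_i$, and uses another action as the key. This gives the stronger bound $v_i+\Delta_i(N+r)$.

The right side of (\ref{rec}) is at least $v_i+(1-2^{1-n})F_i(r)$. For $n=n_r+1$ this equals $F_i(r+1)$, which bounds the new stake. For each $n$ it is at least $(1-2^{1-n})F_i(r+1)$. Finally, apply Claim \ref{step} with $Z_j=\bigcup_{n\ge2}Y_j^n(r+1)$ and $Y=Y_j^2(r+1)$, whose threat is at least $F_i(r+1)/2>n_r+2$. It shows that the members of $Y_j^n(r+1)$ are $n$-anchors. As $n_{r+1}\le n_r+1$, the induction is complete.

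We now know that $S_i(T+1)|z=S_i(T)$ for all $T\ge N$ and all $z$. This gives the assertion about histories. Also $\beta_i(T)=\beta_i(N)\le N$.

{\em The regret.} In either model, the proof of (\ref{rec}) for mixed plans applies to the same sets when threats and stakes are measured against all mixed strategies. Run the above estimates for these quantities, starting from 0. They give $Y_j^{n_r}(r)$ a threat of at least $(1-2^{1-n_r})F_i^0(r)\ge v_ir-O(1)$. So there is a distribution $\pi_{N+r}$ on anchors of $j$ against which every strategy of $i$ loses at least $v_ir-O(1)$.

Let $T$ be large and $n=\lceil\log_2T\rceil$. Agent $j$ draws a uniform key of length $n$ over two actions of $i$, and plays a fixed action while $i$ follows the key. If $i$ first departs from it in round $p\le n$, then $j$ continues with an anchor drawn from $\pi_{T-p}$. If $i$ completes the key, then $j$ continues with a surviving strategy against which $i$ can attain $\beta_i(T-n)$. Working backwards along the key, we see that each continuation is built on an anchor. So the whole strategy survives.

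A best reply to it loses at most $n+N$. A fixed strategy completes the key with probability at most $1/T$, and so loses at least $v_iT-O(\log T)$ in expectation. The upper bound is that of Claim \ref{arb}.
\qed

\section{Common-interest games}

From now on $G$ has common interests. A history is {\em $q$-reachable} if it is allowed by members of both $S_1^q$ and $S_2^q$. It is {\em reachable} if this holds for every $q$. We first show that an agent can always start trusting.

\begin{claim}\label{trust}
Let $h$ be $q$-reachable, and let $s\in S_i^q$ allow $h$.
\begin{enumerate}
\item[(a)] If $\sigma$ is trusting, and is undominated on $S_j^p|h$ for all $p<q$, then $s[h\leftarrow\sigma]\in S_i^q$.
\item[(b)] There is a trusting $\sigma$ with $s[h\leftarrow\sigma]\in S_i^q$.
\end{enumerate}
\end{claim}

\proof
We use induction on $q$, the case $q=0$ being trivial. By induction $S_j^{q-1}|h$ contains a trusting strategy, and every best reply to it is trusting. Hence (b) follows from (a) and Claim \ref{basic}(c).

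For (a), put $s'=s[h\leftarrow\sigma]$, and let $c$ be the loss of $i$ along $h$. Suppose that $\rho=\lambda\alpha+(1-\lambda)\gamma$ is at least as good as $s'$ on $S_j^p$, where $p<q$, $\alpha$ allows $h$, and $\gamma$ never does. Obtain $\rho'$ from $\rho$ by replacing the continuation of $\alpha$ after $h$ with $s|h$. We compare $\rho'$ with $s$ against each $t\in S_j^p$.

If $t$ does not allow $h$, then $L_i(\rho',t)=L_i(\rho,t)\le L_i(s',t)=L_i(s,t)$.

If $t$ allows $h$, then by induction we can make it trusting after $h$, obtaining $t'\in S_j^p$. We have $L_i(s',t')=c\le L_i(\alpha,t')$. So, if $\lambda<1$,
\begin{equation}\label{cmp}
L_i(\gamma,t)=L_i(\gamma,t')\le c\le L_i(s,t).
\end{equation}
Whatever the value of $\lambda$, it follows that $L_i(\rho',t)\le L_i(s,t)$.

As $s$ is undominated on $S_j^p$, equality holds for every $t$. Thus $\rho$ gains nothing over $s'$ when $t$ does not allow $h$. Now let $t$ allow $h$. If $\lambda=1$, there is no gain because $\sigma$ is undominated on $S_j^p|h$. If $\lambda<1$, equality holds throughout (\ref{cmp}). Then $t|h$ is trusting, and $L_i(s',t)=c\le L_i(\rho,t)$. So $s'$ is undominated on each $S_j^p$ with $p<q$.
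\qed

In particular $\beta_i(T)=0$, so the stake of an agent is simply the loss that he can guarantee.

\subsection{Linear regret or a smaller power}

Given $k\ge1$, put
\[
d=\lceil T^{2^{-k}}\rceil,\qquad d_n=d^{\,2^{n-1}}\quad(1\le n\le k+1).
\]
Then $d_{n+1}=d\cdot d_1\cdots d_n$ for $0\le n\le k$, and $d_{k+1}\ge T$.

A {\em trial} of agent $i$ is the following procedure. He draws $n\in\{0,\ldots,k\}$, gaps $g_p\in\{1,\ldots,d_p\}$ for $p\le n$, and $n$ actions, all uniformly and independently. He marks the rounds $g_1,\ g_1+g_2,\ldots,\ g_1+\cdots+g_n$, counted from the start of the trial. He plays the drawn actions in the marked rounds and his starred action in the others. The trial ends with the first failure in an unmarked round, or with the game. It contains at most $k+1$ failures.

\begin{claim}\label{trial}
Agent $i$ runs disjoint trials against a fixed strategy. Suppose that whenever a trial starts, the opponent's strategy admits a play of the remaining rounds with at most $k$ failures. Then the expected number of trials is $O(T^{1-2^{-k}})$.
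\end{claim}

\proof
The {\em score} of a trial is $d_{k+1}$ if it reaches the end of the game, and its length otherwise. The scores sum to at most $2d_{k+1}$.

Fix the history at the start of a trial, and a play as in the hypothesis. Let its failures occur after gaps $f_1,\ldots,f_{k'}$, where $k'\le k$, and put $f_{k'+1}=\infty$. Let $n$ be least with $f_{n+1}>d_{n+1}$. With probability at least $1/((k+1)|A_i|^kd_1\cdots d_n)$, the trial draws this $n$, the gaps $f_1,\ldots,f_n$, and $i$'s actions at the first $n$ failures. It then follows the play, and scores at least $d_{n+1}$.

So the conditional expected score of each trial is at least $d/((k+1)|A_i|^k)$. The expected number of trials is therefore at most $2(k+1)|A_i|^kd^{\,2^k-1}$.
\qed

Say that $G$ has {\em shared ties} if two plays of equal length give agent 1 the same total loss exactly when they give agent 2 the same total loss. This holds when $u_1=u_2$. It also holds when each agent's payoffs are linearly independent over the rationals, and hence for almost all payoffs.

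\begin{theorem}\label{gap}
Let $G$ have common interests. Assume that $u_1=u_2$, or that $G$ has shared ties and the model is pure. Then either (F) holds, or there is a $k$ such that $R_1(T)$ and $R_2(T)$ are both $O(T^{1-2^{-k}})$.
\end{theorem}

The assumption allows us to change the order of elimination. A {\em complete elimination} repeatedly deletes some strategies that are dominated on the opponent's remaining set, until none is dominated. The next claim is a form of the theorem of Marx and Swinkels \cite{MS}; we include a short proof.

\begin{claim}\label{order}
Under the assumption of Theorem \ref{gap}, the competitive regret of $i$, and the loss he can guarantee by a plan, are the same against the result of every complete elimination in $(G,T)$.
\end{claim}

\proof
Claim \ref{basic}(a) holds, with the same proof, for any order. So both quantities can be computed within the game that remains. Call a strategy {\em covered} if a plan on its owner's other remaining strategies is at least as good against all remaining strategies of the opponent. A complete elimination can be carried out by deleting covered strategies one at a time.

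If two strategies are covered, each stays covered when the other is deleted, unless they belong to the same agent and give him identical losses. (If the covering plans use these strategies, substitute one plan in the other.) In the exceptional case ties are shared, so the two deletions produce the same game up to renaming. By induction on the number of strategies, the game left when nothing is covered is unique up to renaming.

Finally, when nothing is dominated, a covered strategy has exactly the losses of its covering plan, for both agents. Deleting it creates no dominated strategy and changes neither quantity.
\qed

\noindent{\bf Proof of Theorem \ref{gap}.}
Suppose that (B) holds with constant $K\ge1$, and put $k=\lceil K\rceil$. Define sets $X_i(T)$ recursively, beginning with the empty strategy at $T=0$. For horizon $T+1$, start with the strategies all of whose continuations lie in $X_i(T)$, and delete dominated strategies until none remains. This is a complete elimination in $(G,T+1)$, because the starting sets are reached by performing the elimination for $(G,T)$ in all continuations at once. By Claim \ref{order}, we may assume that the opponent uses $X_j(T)$. His continuation with $r$ rounds left then lies in $X_j(r)$.

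With $r$ rounds left and no trial in progress, agent $i$ acts as follows. If $\Delta_i(r)\le K$, he finishes the game with a plan that loses at most $K$ against $X_j(r)$. Otherwise he starts a trial. In that case $\Delta_j(r)\le K$. The opponent's continuation is undominated on $X_i(r)$, and so loses at most $K$ against some strategy. Hence Claim \ref{trial} applies, and $i$'s expected loss is $O(T^{1-2^{-k}})$.
\qed

\subsection{Wasteful actions as signals}

We now exhibit games in case (B). The condition is that agent 1 has a fine supply of costly actions, whose cost may depend on the opponent's simultaneous move.

\begin{definition}
Let $C\ge1$, $m=|A_2|$, $M=m\lceil4C\rceil$ and $\varepsilon=\frac18(M+1)^{-m}$. A common-interest game is {\em $C$-rich} if $\ell_1(a^*,b)<C$ for all $b$, and for every vector $y$ in the cube
\[
[\,C-{\textstyle\frac18},\ C+m(2C+1)\,]^{A_2}
\]
there is an action $a$ with $y_b-\varepsilon<\ell_1(a,b)<y_b$ for all $b$.
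\end{definition}

Every common-interest game can be made rich. Take $C$ more than $1/4$ above all of agent 1's losses, and add actions whose loss vectors form a fine grid. For agent 1, each new outcome is worse than every old one, so the new actions are strictly dominated. The losses of agent 2 at the new outcomes may be any numbers that are at least 1.

\begin{theorem}\label{rich}
Let $G$ be $C$-rich. In either model, and for every $T$, agent 1 has a plan that loses at most $C$ against every member of $S_2(T)$. Thus $R_1(T)\le C$. Moreover, $R_2(T)=O(T^{1-2^{-k}})$ for $k=\lfloor C\rfloor$.
\end{theorem}

\idea If an action is only just worth its cost, a rational agent 1 uses it only when he intends to trust afterwards. Agent 2 then trusts too. This improves agent 1's guarantee, which makes a cheaper action credible, and so on. The difficulty is that an action justified by one move of agent 2 says nothing after another move. We overcome this by treating the moves of agent 2 one at a time.

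\medskip
Call a reachable history {\em fresh} if it is empty, or ends with $(a^*,b)$ for some $b\ne b^*$. At a fresh history, the past places no constraint on agent 1.

\begin{claim}\label{fresh}
Let $h$ be fresh, with at least one round left, and let $a\in A_1$. Either some member of $S_1$ allows $h$ and then plays $a$, or some plan loses at most $\ell_1(a,b)$ against each $\tau\in S_2|h$, where $b$ is the first action of $\tau$.
\end{claim}

\proof
We first show that if $\sigma$ is undominated on $S_2^p|h$ for all $p\le q$, then $\sigma\in S_1^{q+1}|h$. For the empty history this is the definition. Let $h=g(a^*,b)$. By Claim \ref{trust}(b), some $s\in S_1$ allows $g$ and is trusting there. Obtain $\sigma'$ from $s|g$ by using $\sigma$ after $(a^*,b)$. Since $b\ne b^*$, it is still trusting.

Each set $S_2^p|g$ contains a trusting strategy. So a plan that dominates $\sigma'$ on it must start with $a^*$, and must dominate one of the continuations of $\sigma'$. For $p\le q$ this is excluded by the choice of $\sigma$ and by Claim \ref{basic}(b). Claim \ref{trust}(a) now gives $s[g\leftarrow\sigma']\in S_1^{q+1}$, as required.

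Suppose that the first alternative of the claim fails. Let $q$ be the last level at which some member of $S_1^q$ allows $h$ and then plays $a$. For each $b$, choose $\sigma_b$ undominated on $S_2^p|h(a,b)$ for all $p\le q$. If $b$ is the first action of a member of $S_2|h$, then $h(a,b)$ is $q$-reachable. By Claims \ref{trust}(b) and \ref{basic}(c), we can then take $\sigma_b$ to be trusting.

The strategy $\sigma=(a;(\sigma_b))$ is not in $S_1^{q+1}|h$. So on some $S_2^p|h$ with $p\le q$ it is dominated by a plan $\lambda\alpha+(1-\lambda)\gamma$, where $\alpha$ starts with $a$ and $\gamma$ never does. The choice of the $\sigma_b$ implies $\lambda<1$.

Let $\tau\in S_2|h$ start with $b$. By Claim \ref{trust}(b) we can make it trusting after $(a,b)$, obtaining $\tau'\in S_2^p|h$. Then $L_1(\sigma,\tau')=\ell_1(a,b)\le L_1(\alpha,\tau')$. Hence $L_1(\gamma,\tau)=L_1(\gamma,\tau')\le\ell_1(a,b)$, and $\gamma$ is the required plan.
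\qed

\noindent{\bf Proof of Theorem \ref{rich}.}
{\em Agent 1.} Fix $T$. We prove, by induction on the number of rounds left, that agent 1 can guarantee against $S_2|h$ a further loss of at most $C$ if $h$ is fresh, and of at most $2C$ if $h$ is reachable. With no rounds left there is nothing to prove.

For a reachable $h$, agent 1 plays $a^*$ until agent 2 first departs from $b^*$. That round costs less than $C$. The resulting history is reachable, by Claim \ref{trust}(b), and so it is fresh. By induction the remaining rounds cost at most $C$.

Now let $h$ be fresh, and let $B$ be the set of first actions of $S_2|h$. Let $W$ be the set of real vectors $(w_b)_{b\in B}$ for which some plan loses at most $w_b$ against every $\tau\in S_2|h$ that starts with $b$, for all $b\in B$. This set is closed upwards. Write $e_b$ for a unit vector, $\one_P$ for the indicator vector of $P\subseteq B$, and $\one=\one_B$. We must show that $C\one\in W$.

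Say that $b$ is {\em $\eta$-blocked} at $y$ if $y+\frac12e_b-\eta\one\in W$. This remains true if $y$ increases or $\eta$ decreases. The key property is the following, where the cube is restricted to the coordinates in $B$.

\begin{quote}
$(*)$ If $y\notin W$ lies in the cube, and every $b\in Q\subseteq B$ is $\varepsilon$-blocked at $y$, then $y+2C\one_{B\setminus Q}\in W$.
\end{quote}

To prove it, choose an action $a$ whose loss vector $x$ satisfies $y-\varepsilon\one\le x\le y$. Then $x\notin W$. By Claim \ref{fresh}, every history $h(a,b)$ with $b\in B$ is reachable.

Let $b\in Q$, so that $x+\frac12e_b\in W$. A continuation at $h$ that plays $a$, and is not trusting after $b$, always loses at least the relevant coordinate of $x+e_b$. It is therefore dominated on $S_2|h$. By Claim \ref{basic}(b), all members of $S_1|h(a,b)$ are trusting. By the same claim, so are all members of $S_2|h(a,b)$. Agent 1 can thus play $a$, lose nothing more if $b\in Q$, and lose at most $2C$ more otherwise, by induction. This proves $(*)$.

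Suppose that $C\one\notin W$, and put $\varepsilon_n=\frac18(M+1)^{-n}$. For $n=0,\ldots,|B|$ we construct a point $y^n\notin W$ with
\[
(C-{\textstyle\frac18}+\varepsilon_n)\one\ \le\ y^n\ \le\ (C+n(2C+1))\one,
\]
and a set $Q_n$ of $n$ actions that are $\varepsilon_n$-blocked at $y^n$. Start with $y^0=C\one$ and $Q_0=\emptyset$.

Given $n<|B|$, put $P=B\setminus Q_n$. Starting from $y^n$, pass through $P$ cyclically $\lceil4C\rceil$ times. At the action $b$, add $\frac12e_b-\varepsilon_{n+1}\one$ to the current point. Stop just before the first step that would enter $W$.

There are at most $M$ steps, so every point visited is at least $y'=y^n-M\varepsilon_{n+1}\one$. The point $y'$ lies in the cube and outside $W$. Since $\varepsilon_n=(M+1)\varepsilon_{n+1}$, the members of $Q_n$ are $\varepsilon_{n+1}$-blocked at $y'$, and $\varepsilon_{n+1}\ge\varepsilon$. If the process never stopped, its last point would be outside $W$ and at least $y'+2C\one_P$, contrary to $(*)$. So it stops at some $b\in P$. Let $y^{n+1}$ be the current point, and $Q_{n+1}=Q_n\cup\{b\}$. These have the required properties.

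For $n=|B|$, property $(*)$ gives $y^n\in W$, a contradiction. Hence $C\one\in W$.

\medskip
{\em Agent 2.} Fix $s\in S_1$. Call an action of agent 2 {\em permitted} if some member of $S_2$ allows the current history and then plays it. He will use only permitted actions, so the history is always reachable. By Claim \ref{trust}(b), the action $b^*$ is always permitted.

At a reachable $h$, the continuation $s|h$ is undominated on $S_2|h$. By the first part, it loses at most $2C$ against some member of $S_2|h$, and at most $C$ if $h$ is fresh. The corresponding {\em good play} uses permitted actions. It has at most $2C$ failures, and at most $k$ if $h$ is fresh.

Agent 2 starts a trial at the empty history. In a trial, he replaces any drawn action that is not permitted by $b^*$. After each trial he plays uniformly among the permitted actions until the history is fresh, and then starts another trial. The proof of Claim \ref{trial} is unaffected by the replacements, since the good play needs none. So the expected number of trials is $O(T^{1-2^{-k}})$.

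It remains to bound the failures between trials. From any reachable history, consider following the good play until agent 1 plays $a^*$ while some $b\ne b^*$ is permitted, and playing $b$ in that round. In each earlier round, either there is a failure or $b^*$ is the only permitted action. So, with probability at least $m^{-(2C+1)}$, random play reaches a fresh history or the end of the game within $2C+1$ failures. This holds from every starting point. The expected number of failures after each trial and before the next is thus at most $(2C+1)m^{2C+1}$.
\qed

Since agent 1 may deviate to his guaranteeing plan, we also obtain:

\begin{corollary}\label{eq}
Let $G$ be $C$-rich. In every mixed Nash equilibrium of $(G,T)$ in which agent 2 uses only surviving strategies, the expected number of failures is at most $C$.
\end{corollary}

\subsection{Every exponent occurs}

\begin{definition}
For $k\ge1$, let ${\cal G}_k$ consist of the common-interest games that, after scaling, have the following properties. Agent 2 has two actions, $b^*$ and $b^\circ$. For some action $a^\circ\ne a^*$, the outcome $(a^\circ,b^\circ)$ costs each agent 1. Every other failure costs each agent more than $k$. The game is $(k+\frac12)$-rich.
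\end{definition}

For an example, start with the losses
\[
\begin{array}{c|cc}
 & b^* & b^\circ\\ \hline
a^* & 0 & k+\frac18\\
a^\circ & k+\frac18 & 1
\end{array}
\]
for both agents, and add a grid of actions as above, with equal losses for the two agents. The defining inequalities are strict and the cube is compact. So, for fixed action sets, ${\cal G}_k$ is an open set of payoffs. It contains games with identical payoffs as well as generic games.

\begin{theorem}\label{rates}
For every $k\ge1$ and $G\in{\cal G}_k$, in either model,
\[
R_1(T)=O(1)\qquad\mbox{and}\qquad R_2(T)=\Theta(T^{1-2^{-k}}).
\]
In contrast, the $2\times2$ subgame on $\{a^*,a^\circ\}\times\{b^*,b^\circ\}$ satisfies (F).
\end{theorem}

\idea Agent 1's guarantee leaves him room to insist on the poor equilibrium $(a^\circ,b^\circ)$ in $k$ rounds. He can keep these rounds secret, and choose new ones after every disagreement.

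\proof
The upper bounds follow from Theorem \ref{rich}.

{\em A family of surviving strategies.} Call the actions marked $*$ or $\circ$ {\em basic}, and call $(a^*,b^\circ)$ and $(a^\circ,b^*)$ {\em mismatches}. Cut a history after each mismatch into {\em episodes}. A history is {\em regular} if it uses only basic actions, and neither agent plays $\circ$ more than $k$ times in one episode. A {\em schedule} is a sequence of basic actions for the remaining rounds that contains $\circ$ at most $k$ times.

A strategy of $i$ is {\em scheduled} if it behaves as follows. While the history is regular, it adopts a schedule at the start of each episode and follows it during that episode. The schedule may depend on the history. At the first irregular history $h$, it switches to a continuation that is undominated on every $S_j^q|h$. Such a continuation exists by Claim \ref{basic}(c).

We show by induction on $q$ that all scheduled strategies are in $S_i^q$. Let $s$ be scheduled, and let the plan $\rho$ be at least as good as $s$ on $S_j^q$. Consider a regular history $h$ that starts an episode, and is allowed by $s$ and, with probability 1, by $\rho$. Let $w$ be the schedule that $s$ adopts at $h$.

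Some scheduled $t$ allows $h$ and adopts $w$ there: in each earlier episode it adopts $j$'s actual moves, padded with $*$. By induction $t\in S_j^q$. Against $t$, following $w$ loses at most $k$ after $h$, and any departure from $w$ loses more than $k$. So $\rho$ follows $w$ against $t$ with probability 1.

Proceeding episode by episode, we see that $\rho$ agrees with $s$ at all regular histories that $s$ allows. After a first irregular history $s$ is undominated. Hence $\rho$ does not dominate $s$, and $s\in S_i^{q+1}$.

{\em The lower bound.} Let agent 1 draw a scheduled strategy at random. For each episode he draws independent uniform gaps $g_n\in\{1,\ldots,d_n\}$, for $1\le n\le k$. He schedules $\circ$ in the rounds $g_1,\ g_1+g_2,\ldots,\ g_1+\cdots+g_k$ of the episode, ignoring those beyond the horizon. A best reply copies the first schedule and loses at most $k$.

Fix a pure strategy of agent 2. An episode is {\em won} if it passes all $k$ of these rounds without a mismatch. We count episodes up to the first one that is won, or to the end of the game. Each counted episode starts at a regular history. Give a won episode the score $T$, and any other episode its length. The scores sum to at least $T$.

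Given the past, agent 2's actions in an episode form a fixed sequence until the mismatch. So the episode passes its first $n$ scheduled rounds with probability at most $1/(d_1\cdots d_n)$. If it passes exactly $n$ of them, its score is at most $d_1+\cdots+d_{n+1}$. Its conditional expected score is therefore at most
\[
\sum_{n=0}^k\frac{d_{n+1}}{d_1\cdots d_n}=(k+1)d.
\]
The expected number of episodes counted is at least $T/((k+1)d)$. All but the last end in a mismatch, which costs at least 1. Hence
\[
R_2(T)\ \ge\ \frac{T}{(k+1)d}-1-k\ =\ \Omega(T^{1-2^{-k}}).
\]

This argument did not use richness. In the $2\times2$ subgame it applies to both agents, so both stakes tend to infinity. Theorem \ref{dich} then gives (F).
\qed

Randomization is essential for agent 2 in these games. Against any pure strategy, some scheduled strategy of agent 1 produces a mismatch in every round. In the pure model agent 1 needs no randomization, since the plan of Theorem \ref{rich} is then pure.

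\section{Conclusion}

We have studied rational competitive analysis in two-agent repeated games when the elimination of dominated strategies is iterated. Either it gains almost nothing over classical competitive analysis, or at each horizon it gives some agent bounded regret. In common-interest games, strictly dominated actions can decide which case holds. They can also produce each of the rates $T^{1/2},T^{3/4},T^{7/8},\ldots$, and these rates persist under small changes of the payoffs.

Several questions remain. We have not given a procedure that decides between (F) and (B) from the stage game. We do not know whether other sublinear rates occur, or whether the assumption on payoffs in Theorem \ref{gap} can be removed. It would also be of interest to find classical online problems in which the ability to waste resources improves the competitive ratio against a rational environment.

\end{document}
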